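# Stopping at low impurity: The limits of complexity guarantees for decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Gionis showed that a regularized greedy algorithm approximates the minimum expected cost of a decision tree within a logarithmic factor, when splitting stops at nodes that are homogeneous or have probability at most $\theta$. They left other termination criteria as future work. We determine how far such a guarantee can be extended. If splitting also stops when entropy, Gini index or error rate falls below a threshold, then approximation within $n^{1-\varepsilon}$ is NP-hard for $n$ objects, even with binary tests, unit costs and the uniform distribution. More generally, for a fixed number of classes, we classify all criteria whose continuation region is open and convex. Each either admits a logarithmic approximation or is hard within $n^{1-\varepsilon}$, and a condition on three vectors decides which. The classification also applies when the algorithm has a more lenient criterion than the optimum, and it reveals a sharp threshold. Suppose that leaves of probability above $\theta$ may have error rate $\eta$ in the optimal tree and $\eta'$ in the computed tree. Unless P = NP, a logarithmic guarantee exists if and only if $\theta$ is at least the odds ratio $\eta(1-\eta')/(\eta'(1-\eta))$.

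## 1 Introduction

A tree-induction algorithm controls the complexity of its output through two decisions: which test to use, and when to stop. Zhang and Gionis (2022) study the first decision in the *non-overfitting group identification* (NGI) problem, where every leaf must be homogeneous or have probability at most $\theta$. They add a regularizer to the splitting criteria of CART and C4.5. The resulting tree has expected cost within a factor $O(\log 1/p_{\min}+\log n)$ of the optimum, where $p_{\min}$ is the smallest object probability. This order is tight for NGI when $1/p_{\min}$ is polynomial in $n$. The main room for improvement therefore lies in the scope of the guarantee, and they name further termination criteria as a direction for research.

The most natural further criterion is to stop when a node is *nearly* homogeneous. It lets a tree tolerate label noise in large leaves, and it certifies the accuracy of each large leaf separately. It differs from the NGI criterion in that a subset of an acceptable leaf need not be acceptable. A node with 90 positive and 10 negative objects has error rate 10%. A test that separates 80 of the positive objects reduces impurity, but leaves behind a node with error rate 50%, which may be very expensive to resolve.

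In this paper we show that no efficient algorithm can avoid this danger. We call three vectors of class probabilities a *trap* if they describe a root that must be split, a part of it that is an acceptable leaf, and a part of that leaf that must be split again. For a broad family of criteria, a single trap rules out essentially every nontrivial guarantee, and traps are the only obstacle.

We make the following contributions.

- We prove that for every criterion with an open convex continuation region and a trap, it is NP-hard to tell whether some valid tree has at most $n^\varepsilon$ nodes or every valid tree has expected depth $\Omega(n)$ (Theorem 1). This covers expected cost, height and size at once. Every nontrivial impurity threshold has a trap.
- We give a greedy algorithm with ratio $O(\log 1/p_{\min})$ for every criterion without a trap, for any fixed number of classes. This completes a dichotomy (Corollary 8). For example, a threshold on the impurity $h(S)$ of a node is intractable, while a threshold on $p(S)h(S)$ admits a logarithmic guarantee.
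- We find exactly how much leaf accuracy must be given up to recover a guarantee (Corollary 9). Take $\theta=0.005$, the value used in most experiments of Zhang and Gionis. Even if a tree with $n^\varepsilon$ nodes is 99% accurate in every leaf, it is NP-hard to find a tree of expected depth $o(n)$ that is 60% accurate in every leaf of probability above $\theta$.

Section 2 discusses related work and Section 3 defines the problem. The lower bound is proved in Section 4. The algorithm and its analysis follow in Sections 5 and 6, and Section 7 concludes.

## 2 Related work

**Identification.** With homogeneous leaves, the expected cost can be approximated within $O(\log n)$ (Cicalese et al., 2014; Navidi et al., 2020), and this order is optimal (Chakaravarthy et al., 2007). The lower bound for NGI is inherited from this case by setting $\theta=0$. Our algorithmic analysis uses two devices from this line of work: geometrically growing budgets, and a path of majority outcomes in the optimal tree.

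**Early termination.** Apart from NGI, the closest work is by Nan et al. (2015a,b). They obtain an $O(\log n)$ approximation of the worst-case cost when splitting stops at a threshold on a monotone supermodular impurity function. We borrow their idea of scoring a test by its worst outcome. They observe that entropy and the Gini index are not monotone and so fall outside their analysis. Nemecek et al. (2023) optimize the accuracy of the worst leaf by integer programming. We are not aware of any earlier superlogarithmic hardness result for the expected cost under an impurity threshold.

**Tree size and explanations.** Hancock et al. (1996) and Koch et al. (2024) prove that tree size is hard to approximate within certain subpolynomial factors. Near-linear gaps are known for a different task, that of finding a small set of features that probabilistically explains one prediction of a given model (Wäldchen et al., 2021; Kozachinskiy, 2023). As in those two papers, we obtain the final gap by padding.

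**Agnostic learning.** Feldman (2006) proved that it is NP-hard to find a conjunction that is slightly better than guessing, even when an almost perfect one exists. Feldman et al. (2012) extended this to halfspace hypotheses. Lemma 4 is a variant of these results and uses their idea of two noisy distributions with matching marginals. We include a proof because we need exact values in the completeness case and polynomial dependence on the alphabet size. The new step is to turn this gadget into a hard tree instance for an arbitrary trap.

## 3 Problem definition

We fix a number of classes $k\ge2$. An instance has a set $X$ of $n$ objects and a set $D$ of tests. Each object has a class in $[k]$ and a rational probability $p(x)>0$. Each test $d$ has a positive integer cost $c(d)$ and assigns an outcome to every object. Any two objects differ on some test.

We identify a tree node with the set $S$ of objects that reach it. The child of $S$ for outcome $o$ of test $d$ is $S_d^o$, and empty children count as leaves. The total cost of the tests applied to $x$ in a tree $T$ is $c(T,x)$, and the *expected cost* of $T$ is $\sum_x p(x)c(T,x)$. With unit costs, the expected cost is at most the height, which is at most the number of nodes.

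Let $p_j(S)$ be the total probability of the objects of class $j$ in $S$, and let $p(S)=\sum_jp_j(S)$. The *profile* of $S$ is $\mathbf p(S)=(p_1(S),\dots,p_k(S))$. Profiles lie in
$$\Delta=\{\mathbf z\in\mathbb R^k_{\ge0}:|\mathbf z|\le1\},$$
where $|\cdot|$ is the $\ell_1$ norm. Inequalities between vectors are coordinatewise.

A *termination rule* is a set $A\subseteq\Delta$ that contains every vector with at most one nonzero coordinate. An *$A$-tree* is a tree in which every leaf has its profile in $A$. The minimum expected cost of an $A$-tree is $\mathrm{OPT}_A$.

**Problem 1 ($(A,B)$-identification).** Let $A\subseteq B$ be fixed rules. Given an instance, find a $B$-tree of small expected cost. An algorithm has *ratio* $\alpha$ if this cost is always at most $\alpha\,\mathrm{OPT}_A$.

The usual approximation problem is the case $A=B$. Our algorithm accesses $B$ only through membership queries.

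**Convex rules.** We call a rule $B$ *convex* if its continuation region $\Delta\setminus B$ is convex and open relative to $\Delta$.

An *impurity function* $h$ is a continuous, concave, nonnegative function of a class distribution that vanishes on point masses. Put $H(\mathbf z)=|\mathbf z|\,h(\mathbf z/|\mathbf z|)$ and $H(\mathbf 0)=0$. Then $H$ is continuous and concave, so the following rules are convex:
$$\mathrm{Imp}_h(\eta,\theta)=\{\mathbf z: H(\mathbf z)\le\eta|\mathbf z|\ \text{ or }\ |\mathbf z|\le\theta\},$$
$$\mathrm{Wt}_h(\tau,\theta)=\{\mathbf z: H(\mathbf z)\le\tau\ \text{ or }\ |\mathbf z|\le\theta\}.$$
We write $\mathrm{Err}(\eta,\theta)$ for $\mathrm{Imp}_h(\eta,\theta)$ when $h$ is the *error rate*, that is, one minus the proportion of the largest class. NGI is the case $A=B=\mathrm{Err}(0,\theta)$.

**Traps.** A *trap* for $(A,B)$ is a triple of rational vectors in $\Delta$ such that
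$$\mathbf u\le\mathbf v\le\mathbf r,\qquad|\mathbf r|=1,\qquad\mathbf v\in A,\qquad\mathbf u,\mathbf r\notin B.$$

## 4 Hardness of approximation

Our main result is the following. Its last part uses the parameterized inapproximability hypothesis (PIH), which is stated in Appendix A.

**Theorem 1.** *Let $A\subseteq B$ be rules such that $B$ is convex and $(A,B)$ has a trap. There is a constant $\gamma>0$ for which the following holds. Consider the task of distinguishing, among instances with binary tests, unit costs and the uniform distribution, between two cases:*

- *(yes) some $A$-tree has at most $\omega(n)$ nodes;*
- *(no) every $B$-tree has expected cost at least $\gamma^2n$.*

*(a) For $\omega(n)=n^\varepsilon$ with any $\varepsilon>0$, the task is NP-hard.*

*(b) For $\omega(n)=(\log n)^C$ with a suitable constant $C$, it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$.*

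*(c) For any computable, nondecreasing, unbounded $\omega$, it has no polynomial-time algorithm under PIH.*

In particular, ratio $n^{1-\varepsilon}$ is NP-hard to achieve for every $\varepsilon>0$. The same holds if complexity is measured by height or by size. The theorem applies to every nontrivial impurity threshold, however large $\theta$ is.

**Corollary 2.** *Let $h$ be an impurity function, $0<\eta<h(1/k,\dots,1/k)$, and $0\le\theta<1$. Then Theorem 1 applies to $A=B=\mathrm{Imp}_h(\eta,\theta)$.*

*Proof.* Let $\mathbf z(t)=(1-t)(1,0,\dots,0)+t(1/k,\dots,1/k)$. By continuity and concavity, there is $t_0\in(0,1)$ such that $h(\mathbf z(t))>\eta$ exactly when $t\in(t_0,1]$. Fix a rational $\lambda\in(\sqrt\theta,1)$.

All coordinates of $\mathbf z(t_0)$ are positive. Hence rationals $t_-<t_0<t_+$ close enough to $t_0$ satisfy $\lambda\mathbf z(t_+)\le\mathbf z(t_-)$ and $\lambda\mathbf z(t_-)\le\mathbf z(t_+)$. Then
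$$\mathbf u=\lambda^2\mathbf z(t_+),\qquad\mathbf v=\lambda\mathbf z(t_-),\qquad\mathbf r=\mathbf z(t_+)$$
form a trap. ∎

**Remark 1.** With unit costs, ratio $n$ is trivial: split every node outside $B$ by any test that is not constant on it. Thus, under PIH, no polynomial-time algorithm improves on arbitrary splitting by a computable factor tending to infinity.

### 4.1 Proof of Theorem 1

We build an instance with a *core* of profile $\mathbf u$ that can only be taken apart one object at a time. A cheap tree must therefore place most of the core in one leaf, together with a suitable selection of other objects. In the yes case there is such a leaf, with profile $\mathbf v$. In the no case, every node that contains the core has its profile near the segment from $\mathbf u$ to $\mathbf r$. By convexity, this segment avoids $B$.

We start from a *projection game* $G$. This is a bipartite multigraph $(U,W,E)$ with alphabets $\Sigma$ and $\Gamma$. Each edge $e$ has endpoints $y_e\in U$ and $w_e\in W$, and a map $\pi_e:\Sigma\to\Gamma$. Labelings $\phi:U\to\Sigma$ and $\psi:W\to\Gamma$ *satisfy* $e$ if $\pi_e(\phi(y_e))=\psi(w_e)$. The largest fraction of edges that can be satisfied is $\mathrm{val}(G)$. Throughout, all vertices of $W$ have the same degree.

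**Lemma 3** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $s>0$, it is NP-hard to distinguish $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\le s$.*

For a 0/1 matrix $P$ and a set $F$ of columns, let $P(F)$ be the fraction of rows that are zero on all of $F$. Put $\beta_q=(1-1/q)(1-1/q^2)^q$, and note that $\beta_q\to1$ as $q\to\infty$.

**Lemma 4.** *For every power of two $q\ge2$ there are $s>0$ and a polynomial-time algorithm that maps a game $G$ to two 0/1 matrices $P,Q$ with the same rows and columns, such that:*

1. *if $\mathrm{val}(G)=1$, then some set $F$ of $q|U|$ columns has $P(F)=\beta_q$ and $Q(F)=0$;*
2. *if $\mathrm{val}(G)\le s$, then every set $F$ of columns has $|P(F)-Q(F)|\le1/q$.*

*Proof.* Choose an integer $m\ge q$ with $(1-q^{-2})^m\le1/(2q)$, and let $s=1/(2q^3m^2)$.

Take $m$-wise independent families of functions $f:[q]\times\Sigma\to[q^2]$ and $g:\Gamma\to[q]$. That is, the values of a random member at any $m$ or fewer distinct points are independent and uniform. Polynomials of degree less than $m$ over a field of characteristic two, with truncated outputs, give such families of polynomial size.

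The columns are the triples $(i,y,a)\in[q]\times U\times\Sigma$. The rows are all tuples $(w,e_1,\dots,e_q,f,g)$, where $w\in W$ and $e_1,\dots,e_q$ are edges at $w$, with repetition allowed. There are polynomially many rows. Both matrices are zero in column $(i,y,a)$ unless $y=y_{e_i}$. When $y=y_{e_i}$,

- the entry of $P$ is 1 if and only if $f(i,a)=1$ or $g(\pi_{e_i}(a))=1$;
- the entry of $Q$ is 1 if and only if $f(i,a)=1$ or $g(\pi_{e_i}(a))=i$.

For the first claim, let $\phi,\psi$ satisfy all edges, and put $F=\{(i,y,\phi(y)):i\in[q],\,y\in U\}$. Every row of $Q$ has a 1 in column $(i,y_{e_i},\phi(y_{e_i}))$ for $i=g(\psi(w))$, so $Q(F)=0$. A row of $P$ is zero on $F$ exactly when $g(\psi(w))\ne1$ and $f(i,\phi(y_{e_i}))\ne1$ for all $i$. Hence $P(F)=\beta_q$.

For the second claim, fix $F$ and let $F_i(y)=\{a:(i,y,a)\in F\}$. Draw a uniformly random row, condition on $(w,e_1,\dots,e_q)$, and write $L_i=F_i(y_{e_i})$. We compare the conditional probabilities that the row is zero on $F$ in $P$ and in $Q$.

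*Case 1: $\sum_i|L_i|>m$.* In either matrix, $f$ must avoid the value 1 at more than $m$ distinct points. So both probabilities lie in $[0,1/(2q)]$.

*Case 2: $\sum_i|L_i|\le m$ and the sets $\pi_{e_i}(L_i)$ are pairwise disjoint.* In either matrix, exactly one value of $g$ is forbidden at each point of $\bigcup_i\pi_{e_i}(L_i)$. Both probabilities therefore equal
$$(1-q^{-2})^{\sum_i|L_i|}\,(1-q^{-1})^{\sum_i|\pi_{e_i}(L_i)|}.$$

*Case 3: otherwise.* Then for some $i\ne i'$ we have $|L_i|,|L_{i'}|\le m$ and $\pi_{e_i}(L_i)\cap\pi_{e_{i'}}(L_{i'})\ne\emptyset$. Fix $i\neq i'$, and let $\delta$ be the probability of this event over $(w,e_1,\dots,e_q)$.

To bound $\delta$, label each $y\in U$ with a random element of $F_i(y)$. Independently, each $w\in W$ picks a random incident edge $e'$ and a random $a'\in F_{i'}(y_{e'})$, and takes the label $\pi_{e'}(a')$. An arbitrary label is used whenever the relevant set is empty. By regularity, a uniformly random edge $e$ and the edge $e'$ picked by $w_e$ are jointly distributed as $(e_i,e_{i'})$. The expected fraction of satisfied edges is thus at least $\delta/m^2$, so $\delta\le m^2s$.

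By a union bound, Case 3 has probability at most $q^2m^2s=1/(2q)$. Adding the contributions of Cases 1 and 3 gives $|P(F)-Q(F)|\le1/q$. ∎

**Constants.** Let $(\mathbf u,\mathbf v,\mathbf r)$ be a trap. Since $A\subseteq B$, we have $\mathbf v\ne\mathbf r$, and so $|\mathbf v|<1$. Move $\mathbf r$ a small rational step towards $\mathbf v+\frac{1-|\mathbf v|}{k}(1,\dots,1)$. As $\Delta\setminus B$ is open, the triple is still a trap, and now $r_j>v_j$ for all $j$.

By convexity, the segment $[\mathbf u,\mathbf r]$ is disjoint from the compact set $B$. So there is $\gamma>0$ such that
$$\text{no point within distance }2\gamma\text{ of }[\mathbf u,\mathbf r]\text{ belongs to }B.\tag{1}$$
Since $\mathbf 0\in B$, this implies $|\mathbf u|>2\gamma$. Choose a power of two $q=2^\ell\ge1/\gamma$ so large that
$$\mathbf a=(\mathbf v-\mathbf u)/\beta_q\qquad\text{and}\qquad\mathbf b=\mathbf r-\mathbf u-\mathbf a$$
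are both nonnegative. This is possible because $r_j>v_j$ for all $j$. Let $N_0$ be a common denominator of the coordinates of $\mathbf u,\mathbf a,\mathbf b$. All these constants depend only on $A$ and $B$.

**Codewords.** A *codeword for class $j$* consists of $k$ blocks of $\ell+1$ bits, where block $j$ has odd parity and the other blocks have even parity. Each class has $q^k$ codewords, and a codeword determines its class. On the other hand, any $\ell$ bits of a random codeword for a given class are independent and uniform.

**The instance.** Given $G$, compute $P$ and $Q$ by Lemma 4, and let $M$ be their number of rows. Let $n$ be any positive multiple of $N_0Mq^k$. For each class $j$, create three groups of objects.

- There are $nu_j$ *core objects*. Each carries an all-zero row and an all-zero string of $k(\ell+1)$ bits.
- There are $na_j$ *$P$-objects*. Each carries a row of $P$ and a codeword for $j$, and all $Mq^k$ combinations occur equally often.
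- There are $nb_j$ *$Q$-objects*, defined in the same way from $Q$.

The distribution is uniform, so the root has profile $\mathbf r$. There are three kinds of tests, all binary and of unit cost. A *column test* reads one entry of the object's row. A *code test* reads one bit of its string. For each object there is also a *singleton test*, which returns 1 on that object only.

**Lemma 5.** *If $\mathrm{val}(G)=1$, then some $A$-tree has at most $K|U|$ nodes, where $K$ depends only on $A$ and $B$.*

*Proof.* Take $F$ from Lemma 4, and apply its column tests one after another along the branch of outcome 0. The last node of this branch contains the core, a fraction $\beta_q$ of the $P$-objects of each class, and no $Q$-object. Its profile is $\mathbf u+\beta_q\mathbf a=\mathbf v\in A$.

Below each outcome 1, apply all $k(\ell+1)$ code tests. No core object arrives there, so the resulting leaves are homogeneous. Each of these $q|U|$ subtrees has constant size. ∎

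**Lemma 6.** *If $\mathrm{val}(G)\le s$, then every $B$-tree has expected cost at least $\gamma^2n$.*

*Proof.* Let $S$ be the set of objects that return 0 on a set $F$ of column tests and on $i$ distinct code tests. If $i\le\ell$, then
$$\mathbf p(S)=\mathbf u+2^{-i}\big(P(F)\,\mathbf a+Q(F)\,\mathbf b\big).$$
By Lemma 4, this is within distance $1/q$ of the point $\mathbf u+2^{-i}P(F)(\mathbf r-\mathbf u)$, which lies on $[\mathbf u,\mathbf r]$. If $i>\ell$, then at most a fraction $2^{-\ell}=1/q$ of the non-core objects remain, so $\mathbf p(S)$ is within distance $1/q$ of $\mathbf u$. In both cases $\mathbf p(S)$ is within distance $\gamma$ of the segment.

Now follow outcome 0 from the root of a $B$-tree. Each singleton test on this path removes at most one further object. Hence every node of the path at depth at most $\gamma n$ has its profile within distance $2\gamma$ of the segment. By (1), none of these nodes is a leaf.

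The node at depth $\lfloor\gamma n\rfloor$ has lost at most $\gamma n$ core objects, so its probability is at least $|\mathbf u|-\gamma>\gamma$. Each of its objects undergoes more than $\gamma n$ tests. ∎

It remains to choose the amount of padding.

*Proof (Theorem 1).* Let $n$ be the least positive multiple of $N_0Mq^k$ with $\omega(n)\ge K|U|$. By Lemmas 5 and 6, games of value 1 map to the yes case and games of value at most $s$ map to the no case. The instance can be written down in time polynomial in $n$ and the size of $G$.

In (a), $n$ is polynomial in the size of $G$, and Lemma 3 applies.

In (b), suppose the task is solvable in polynomial time for every $C$. Lemma 3 maps inputs of length $N$ of any NP language to games of size at most $N^{b}$, for a constant $b$. Then $n\le2^{O(N^{b/C})}$, so the language is decided in time $2^{O(N^{b/C})}$ for every $C$.

In (c), $n$ is at most a computable function of $|U|$ plus a polynomial in the size of $G$. A polynomial-time algorithm for the task would then contradict Lemma 11 in Appendix A. ∎

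## 5 Algorithm

Without a trap, an algorithm can stop as soon as its node has no more probability in any class than some leaf of the optimal tree. It does not need to know which leaf this is. It suffices to reduce all $k$ class probabilities quickly, so we serve the classes in turn.

For a node $S$, a test $d$ and a class $j$, define
$$g_j(S,d)=\min_o\,p_j(S\setminus S_d^o).$$
This is the probability in class $j$ that $d$ is guaranteed to remove, whatever its outcome. For a budget $t$, call $d$ *affordable* if $c(d)\le t$, and define
$$\mu_j(S)=\min\Big\{p_j(S),\ \ t\max_{d\text{ affordable}}\frac{g_j(S,d)}{c(d)}\Big\},$$
where an empty maximum is zero. For fixed $t$, the $2k$ numbers $p_j(S)$ and $\mu_j(S)$ are called the *potentials* of $S$. They lie in $[0,1]$ and do not increase when $S$ shrinks. Each is either zero or at least $p_{\min}$.

We describe Algorithm 1 along one path, with current node $S$. To *apply* a test means to place it at $S$ and continue separately in each child. As soon as $\mathbf p(S)\in B$, the node becomes a leaf and the path ends.

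> **Algorithm 1: Class-by-class greedy tree induction**
>
> **Input:** an instance and a number $\sigma\ge0$. **Output:** a $B$-tree.
>
> Set $S=X$, $\ \xi=\max\{\sigma/(2k),\,p_{\min}/2\}$ and $\rho=2k\lceil\log_2(1/\xi)\rceil+1$.
>
> For $t=1,2,4,\dots$, run a *stage* of $\rho$ *rounds*. Each round has two steps.
>
> 1. Call class $j$ *heavy* if $p_j(S)>\xi$. If some affordable test has no outcome that retains more than half of the probability of every heavy class, apply one such test.
> 2. For $j=1,\dots,k$: while $\mu_j(S)>0$ and the cost spent on class $j$ in this step is less than $2t$, apply an affordable test that maximizes $g_j(S,d)/c(d)$.

A round costs at most $(3k+1)t$ on any path. Every applied test splits its node properly, so the tree has fewer than $n$ internal nodes.

## 6 Approximation guarantee

We say that an instance has *margin* $\sigma\ge0$ if, for all $S,L\subseteq X$,
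$$\mathbf p(L)\in A\ \text{ and }\ \sum_j\max\{p_j(S)-p_j(L),0\}\le\sigma\quad\Longrightarrow\quad\mathbf p(S)\in B.\tag{2}$$
If $\mathbf p(X)\in B$, the algorithm returns a tree of cost zero. We therefore assume $\mathbf p(X)\notin B$ throughout this section.

**Theorem 7.** *On an instance with margin $\sigma$, Algorithm 1 runs in polynomial time and has ratio $O(k^2\log(1/\xi))$, where $\xi=\max\{\sigma/(2k),p_{\min}/2\}$.*

Together with Theorem 1, this classifies all convex rules.

**Corollary 8 (Dichotomy).** *Let $A\subseteq B$ with $B$ convex. If $(A,B)$ has no trap, then ratio $O(k^2\log1/p_{\min})$ is achievable in polynomial time. If it has a trap, then ratio $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even when $p_{\min}=1/n$. The rules $A=B=\mathrm{Wt}_h(\tau,\theta)$ fall in the first case.*

*Proof.* If (2) fails for $\sigma=0$, then $(\mathbf p(S),\mathbf p(L),\mathbf p(X))$ is a trap. So without a trap, Theorem 7 applies with $\sigma=0$. The second case is Theorem 1.

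For the last claim, concavity and homogeneity give $H(\mathbf z+\mathbf z')\ge H(\mathbf z)+H(\mathbf z')\ge H(\mathbf z)$. Thus $\mathrm{Wt}_h(\tau,\theta)$ is closed downwards and has no trap. ∎

For error rates, the boundary between the two cases has a closed form. With two classes, entropy and the Gini index are increasing functions of the error rate, so the formula covers them as well.

**Corollary 9 (Sharp threshold).** *Let $A=\mathrm{Err}(\eta,\theta)$ and $B=\mathrm{Err}(\eta',\theta')$, where $0<\eta\le\eta'<1-1/k$ and $0\le\theta\le\theta'<1$. Put*
$$\theta^*=\frac{\eta/(1-\eta)}{\eta'/(1-\eta')}.$$

1. *If $\theta'<\theta^*$, then all the lower bounds of Theorem 1 hold.*
2. *If $\theta'\ge\theta^*$, then ratio $O(k^2\log1/p_{\min})$ is achievable.*
3. *If $\theta'>\max\{\theta,\theta^*\}$, then the constant ratio $O(k^2\log(k/\sigma))$ is achievable, where $\sigma=\min\{\theta'-\theta,\ \eta'(\theta'-\theta^*)\}$.*

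*Proof.* Suppose $\theta'<\theta^*$. Choose a rational $\zeta\in(\eta',1-1/k)$ close to $\eta'$ and a rational $\lambda$ such that
$$\theta'<\lambda<\frac{\eta/(1-\eta)}{\zeta/(1-\zeta)}<1.$$
Define
$$\mathbf r=\Big(1-\zeta,\tfrac{\zeta}{k-1},\dots,\tfrac{\zeta}{k-1}\Big),\qquad\mathbf v=\Big(1-\zeta,\tfrac{\lambda\zeta}{k-1},\dots,\tfrac{\lambda\zeta}{k-1}\Big),\qquad\mathbf u=\lambda\mathbf r.$$
Then $\mathbf u\le\mathbf v\le\mathbf r$. Both $\mathbf u$ and $\mathbf r$ have error rate $\zeta>\eta'$ and norm greater than $\theta'$. The error rate of $\mathbf v$ is below $\eta$, because $\lambda\zeta/(1-\zeta)<\eta/(1-\eta)$. So the triple is a trap.

Suppose $\theta'\ge\theta^*$. We show that the instance has margin $\sigma=\min\{\theta'-\theta,\eta'(\theta'-\theta^*)\}\ge0$, which gives parts 2 and 3. Let $S$ and $L$ satisfy the premise of (2). If $p(L)\le\theta$, then $p(S)\le\theta+\sigma\le\theta'$, and we are done.

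Otherwise $L$ has error rate at most $\eta$. Let $j$ be its largest class. Since the root is not in $B$, we have $p_j(L)\le p_j(X)<1-\eta'$. Hence
$$p(S)-p_j(S)\ \le\ p(L)-p_j(L)+\sigma\ \le\ \frac{\eta}{1-\eta}\,p_j(L)+\sigma\ \le\ \eta'\theta^*+\sigma\ \le\ \eta'\theta'.$$
So either $p(S)\le\theta'$ or the error rate of $S$ is at most $\eta'$. ∎

The example in the introduction has $\eta=0.01$ and $\eta'=0.4$, so $\theta^*=1/66>0.005$.

**Remark 2.** When $\theta'=\theta>0$, ratio $o(\log n)$ is NP-hard (Appendix B). So for the uniform distribution, unless P = NP, the best ratio is $\Theta(\log n)$ when $\theta\ge\theta^*$ and exceeds every $n^{1-\varepsilon}$ when $\theta<\theta^*$.

### 6.1 Proof of Theorem 7

Let $T^*$ be an optimal $A$-tree, and let $Y_t=\{x:c(T^*,x)>t\}$. Since a nonzero potential is at least $p_{\min}$, the choice of $\xi$ ensures that
$$\text{a potential that is at most }\xi\text{ is at most }\sigma/(2k).\tag{3}$$

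Consider a round on some path, starting at $S$ and ending at $S'$. Call it *quiet* if $\mathbf p(S')\notin B$ and every potential that exceeds $\xi$ at $S$ keeps more than half of its value at $S'$. A quiet round can occur only where the optimal tree is slow too.

**Lemma 10.** *If a quiet round with budget $t$ starts at $S$, then $p(S)\le5\,p(S\cap Y_t)$.*

*Proof.* Heaviness refers to the node $S$ throughout. A test applied in Step 1 would halve the probability of a heavy class, so none was applied. Thus every affordable test $d$ has an outcome $o(d)$ that retains more than half of each heavy class of $S$. For heavy $j$, this outcome attains the minimum in the definition of $g_j(S,d)$.

Walk down $T^*$ from its root, following the outcomes $o(d)$. Stop at a leaf, or just before a test that would bring the total cost above $t$. Let $R$ be the set of objects of $S$ that reach the last node of the walk. Each test $d$ on the walk removes at most $g_j(S,d)$ from a heavy class $j$ of $S$, and the costs sum to at most $t$. Therefore
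$$p_j(R)\ge p_j(S)-\mu_j(S)\qquad\text{for every heavy }j.\tag{4}$$

We claim that
$$p_j(S')\le p_j(R)+\sigma/(2k)\qquad\text{for every }j.\tag{5}$$
If $j$ is not heavy, this follows from (3). If $j$ is heavy and $\mu_j(S)\le\xi$, it follows from (3) and (4). In the remaining case, $\mu_j$ stays above $\mu_j(S)/2>0$ throughout the round. Step 2 then spends at least $2t$ on class $j$, and each test $d$ applied for this class removes at least $c(d)\mu_j(S)/(2t)$ from it. Hence $p_j(S')\le p_j(S)-\mu_j(S)\le p_j(R)$, which proves (5).

If the walk ended at a leaf $L$, then $R\subseteq L$, and (5) and (2) would give $\mathbf p(S')\in B$. So the walk was stopped by the budget, and $R\subseteq S\cap Y_t$.

Taking $L=\emptyset$ in (2) shows that $p(S')>\sigma$. Summing (5) gives $p(R)\ge p(S')-\sigma/2\ge p(S')/2$. Finally, no heavy class was halved, and the other classes have total probability at most $\sigma/2$ in $S$. Thus
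$$p(S)\le2p(S')+\sigma/2\le\tfrac52\,p(S')\le5\,p(R).\qquad∎$$

We can now add up the costs of the stages.

*Proof (Theorem 7).* Let $Z_t$ be the set of objects that have not reached a leaf by the end of the stage with budget $t$. During a stage, each of the $2k$ potentials can be halved from a value above $\xi$ at most $\lceil\log_2(1/\xi)\rceil$ times. By the choice of $\rho$, each object of $Z_t$ passes through a quiet round in this stage.

The starting nodes of these quiet rounds are nodes of one tree. The maximal ones among them are therefore disjoint, and they cover $Z_t$. Lemma 10 gives $p(Z_t)\le5p(Y_t)$.

Only objects of $Z_t$ enter the stage with budget $2t$. With $t$ ranging over the powers of two, the expected cost is at most
$$(3k+1)\rho\Big(1+\sum_t2t\cdot5p(Y_t)\Big)\le(3k+1)\rho\,(1+20\,\mathrm{OPT}_A)\le21(3k+1)\rho\,\mathrm{OPT}_A.$$
The first inequality holds because the powers of two below $c(T^*,x)$ sum to at most $2c(T^*,x)$. The second holds because the root must be split, so $\mathrm{OPT}_A\ge1$.

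An optimal tree never applies a test twice to the same object. Hence $Y_t$ and $Z_t$ are empty once $t\ge\sum_dc(d)$. The number of stages, and so the running time, is polynomial in the input size. ∎

## 7 Conclusion

For a fixed number of classes, and unless P = NP, a logarithmic guarantee like that of Zhang and Gionis exists for a convex termination rule exactly when the rule has no trap. Otherwise almost no guarantee is possible, whatever splitting criterion is used. The probability threshold, which they introduced against overfitting, also determines whether accurate leaves can be certified efficiently.

Our lower bounds concern worst-case instances and say nothing about typical data. We leave open the classification of non-convex rules, the best dependence on $k$ in Theorem 7, and whether a logarithmic factor is needed on the boundary $\theta'=\theta^*>\theta$.

## Appendix A: PIH gives hard projection games with few vertices

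We use the hypothesis of Lokshtanov et al. (2020) in the following form. Consider binary constraint satisfaction problems with $\kappa$ variables, at most one constraint per pair of variables, and an arbitrary alphabet. PIH states that, for some $\varepsilon>0$, no algorithm distinguishes satisfiable instances from those in which every assignment violates at least an $\varepsilon$ fraction of the constraints in time $f(\kappa)\cdot\mathrm{poly}(\text{input size})$, for any computable $f$.

The next lemma is a standard consequence.

**Lemma 11.** *Under PIH, for every $s>0$ and every computable $f$, no algorithm distinguishes $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\le s$ in time $f(|U|)\cdot\mathrm{poly}(|G|)$.*

*Proof.* We may assume that each constraint has a satisfying pair of values. Let $U$ be the set of constraints, labeled by their satisfying pairs, and let $W$ be the set of variables. Join each constraint to its two variables by the natural projections. This game has value 1 in the first case and at most $1-\varepsilon/2$ in the second.

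Rao (2011) proved that the $i$-fold parallel repetition of a projection game of value at most $1-\delta$ has value at most $\exp(-\Omega(\delta^2i))$, independently of the alphabets. So a constant number of repetitions brings the value in the second case below $s$.

To make the resulting game regular on $W$, replace each $w$ by $\deg(w)$ copies, and give each copy $|E|!/\deg(w)$ copies of every edge of $w$. This preserves the value. The numbers of vertices and edges are bounded by a computable function of $\kappa$, and the alphabets have polynomial size. ∎

## Appendix B: A logarithmic factor is necessary for every positive probability threshold

Let $A=\mathrm{Err}(\eta,\theta)$ and $B=\mathrm{Err}(\eta',\theta)$, with $0<\theta<1$ and $0\le\eta\le\eta'<1-1/k$. We reduce from set cover. Its optimum is NP-hard to estimate within some constant times the logarithm of the instance size (Dinur and Steurer, 2014).

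Take $\lceil1/\theta\rceil$ disjoint copies of a set-cover instance, so that no set contains more than a fraction $\theta$ of the elements. Let the result have $m$ sets and optimum $\kappa\le m$.

Create $n$ equally likely objects. Of these, $\theta n$ form a core, and the rest are divided equally among the elements. The core and the group of each element are split evenly among the classes. Choose $n$, polynomial in the instance size, so that these divisions are exact and the following hold:

- each element has more than $m$ objects;
- $m\le\theta n/2$;
- deleting at most $m$ objects from a class-balanced set of at least $\theta n$ objects leaves an error rate above $\eta'$.

For each set, introduce a test that returns 1 exactly on the objects of its elements. Add all singleton tests. All costs are 1.

Applying the tests of an optimal cover along the branch of outcome 0 produces only leaves of probability at most $\theta$. Hence $\mathrm{OPT}_A\le\kappa$.

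Conversely, follow outcome 0 in any $B$-tree. If this path has at most $m$ tests, its leaf has error rate above $\eta'$, and so contains at most $\theta n$ objects. The set tests on the path must then form a cover, since an uncovered element would leave more than $\theta n$ objects. So in every case the path has at least $\kappa$ tests. At least $\theta n/2$ core objects undergo the first $\kappa$ of them, and the expected cost is at least $\theta\kappa/2$.

An algorithm with ratio $\alpha$ therefore estimates $\kappa$ within a factor $2\alpha/\theta$. This proves Remark 2. ∎
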